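\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,times}
\usepackage[a4paper,margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ti}{{2,\infty}}

\title{\textbf{A short proof of consistency for spectral embedding\\ of multiplex Poisson networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-stamped interactions of several types can be modelled by Poisson processes whose intensities are inner products of latent positions. Corneck, Cohen and Sanna Passino (2026) estimate these positions by spectral embedding of binned counts, and their main theorem bounds the error in the two-to-infinity norm. We give a short proof that works with the Gram matrix of the counts and needs only Weyl's inequality and the scalar Bernstein inequality. It covers the full range of growth rates for bins and layers, and improves both stochastic error bounds by a logarithmic factor. One of the two discretisation bounds in the original theorem is false as printed: we give a counterexample and prove a sharp replacement. The same approach gives the accompanying central limit theorem, in corrected form.
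\end{abstract}

\noindent{\small\textbf{\textit{Keywords ---}} Gram matrix, multiplex networks, Poisson processes, two-to-infinity norm.}

\section{Introduction}

Spectral embedding represents each node of a network by a row of a matrix of scaled singular vectors. A guarantee for every node requires control of the largest row error. This is usually delicate, because the singular vectors depend on the noise against which they are multiplied.

\citet{ccs}, henceforth CCS, obtain such a guarantee for the \textit{multiplex inhomogeneous Poisson process dot product graph} (MIPP-DPG). The proof of their Theorem~1 rests on fourteen propositions. It uses matrix concentration, the Davis--Kahan and Wedin theorems, a Procrustes alignment, four remainder terms for each embedding, and a leave-one-out analysis. We know of no other proof.

We replace this with two short propositions. Let $\bm A$ be the matrix of rescaled counts and $\bm P$ its mean. The absolute row sums of $\bm A-\bm P$ are typically as large as those of $\bm P$. However, each off-diagonal entry of $\bm\Delta=\bm A\bm A^\top-\bm P\bm P^\top$ is a long centred sum, so the absolute row sums of $\bm\Delta$ are small relative to the signal. The noise term in the eigenvector equation for $\bm A\bm A^\top$ is then a contraction in the two-to-infinity norm, whatever the dependence between eigenvectors and noise. Its contraction factor is already smaller than the rate to be proved. Transposing $\bm A$ handles the second embedding.

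Section~\ref{sec:model} recalls the model, and Section~\ref{sec:theory} states the results and compares them with those of CCS. Section~\ref{sec:examples} shows why some of the original statements must be corrected. The complete proof of the consistency theorem is in Appendices~\ref{app:key}, \ref{app:thm1} and~\ref{app:proofs}.

\subsection{Background and related literature}

The estimator is the doubly unfolded adjacency spectral embedding (DUASE) of \citet{baum}, which extends the unfolded embedding of \citet{jones}. The analysis in CCS follows those works. For single-layer networks in continuous time, \citet{modell} give uniform error bounds for a related histogram-based method.

Each ingredient of our argument has a precedent. Following \citet{rohe}, \citet{sussman} bound $\bm A\bm A^\top-\bm P\bm P^\top$ entry by entry for binary graphs, and deduce Frobenius norm consistency. Our Proposition~\ref{prop:gram} is a variance-sensitive Poisson version of their estimate. Eigenvector bounds in terms of absolute row sums were given by \citet{fan}, who also combine them with entrywise bounds on sample covariances, and were sharpened by \citet[Theorem~4.2]{cape}. Our Proposition~\ref{prop:det} is a variant of the latter result, in which the alignment need only be invertible. We prove it directly, using the eigenvector identity and alignment matrix that are standard for approximate factor models \citep{bai,baing}. Our proof of asymptotic normality also follows the pattern of that literature. For finer row-wise analyses of Gram matrices with a modified diagonal, see \citet{cai} and \citet{xie}.

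Our contribution is to show that these elementary ideas suffice for the MIPP-DPG, over the whole regime considered by CCS.

\subsection{Matrix and norm notation}

Let $[n]=\{1,\dots,n\}$. The $i$-th row of a matrix $\bm B$, viewed as a column vector, is $B_i$. Singular values are $\sigma_1\geq\sigma_2\geq\cdots$, and $\kappa=\sigma_1/\sigma_d$ for a matrix of rank $d$. Besides the spectral norm $\|\cdot\|_2$ and the Frobenius norm $\|\cdot\|_F$, we use
\[
\|\bm B\|_\ti=\max_i\|B_i\|_2,\qquad \|\bm B\|_\infty=\max_i\sum_j|B_{ij}|.
\]
The triangle inequality, applied to each row, gives
\begin{equation}\label{eq:norm}
\|\bm S\bm B\bm T\|_\ti\leq\|\bm S\|_\infty\|\bm B\|_\ti\|\bm T\|_2.
\end{equation}
If $\bm S$ is symmetric, then $\|\bm S\|_2\leq\|\bm S\|_\infty$, since any operator norm bounds the spectral radius.

\subsection{Probabilistic asymptotic notation}

Limits are taken as the number of nodes $N$ grows, with the dimension $d$ fixed, and estimates are asserted for large $N$. The constant $C$ may change between occurrences, but does not depend on $N$, on time, or on any index. A statement holds \textit{eventually almost surely} if, with probability one, it fails for only finitely many $N$. By the Borel--Cantelli lemma, a failure probability of $\mathcal O(N^{-2})$ suffices. We write $\mathcal O_\PP$ and $o_\PP$ for boundedness and convergence to zero in probability.

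\section{Multiplex Poisson dot product graphs}\label{sec:model}

\subsection{The model}

There are $N$ nodes and $L=L_N$ layers. Node $i$ has a deterministic trajectory $X_i(t)\in\mathbb R^d$, $t\in(0,1]$, and a deterministic position $Y_{\ell i}\in\mathbb R^d$ in each layer $\ell$. These are the rows of $\bm X(t)\in\mathbb R^{N\times d}$ and $\bm Y\in\mathbb R^{NL\times d}$. In the MIPP-DPG, events from $i$ to $j$ in layer $\ell$ form a Poisson process of intensity $X_i(t)^\top Y_{\ell j}>0$, independently over $(\ell,i,j)$.

\subsection{The spectral estimator}

Split time into $M=M_N$ bins $I_m=((m-1)/M,m/M]$. The histogram matrix $\hat{\bm\Lambda}\in\mathbb R^{NM\times NL}$ contains, in row $(m,i)$ and column $(\ell,j)$, $M$ times the number of events from $i$ to $j$ in layer $\ell$ during $I_m$. Thus $\hat{\bm\Lambda}/M$ has independent Poisson entries, and $\E\hat{\bm\Lambda}=\tilde{\bm X}\bm Y^\top$, where $\tilde{\bm X}\in\mathbb R^{NM\times d}$ stacks the averages
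\[
\tilde{\bm X}^{(m)}=M\int_{I_m}\bm X(t)\,\mathrm dt,\qquad m\in[M].
\]
Let $\hat{\bm U}\bm\Sigma\hat{\bm V}^\top$ be the singular value decomposition of $\hat{\bm\Lambda}$, truncated to the $d$ largest singular values. The DUASE estimates are
\[
\hat{\bm X}=\hat{\bm U}\bm\Sigma^{1/2},\qquad \hat{\bm Y}=\hat{\bm V}\bm\Sigma^{1/2},
\]
and $\hat{\bm X}^{(m)}$ denotes the block of $\hat{\bm X}$ belonging to bin $m$.

\section{Theoretical results}\label{sec:theory}

The stochastic error is controlled under Assumption~1 of CCS, which we restate.

\begin{assumption}[Variance assumptions]\label{ass:var}
As $N\to\infty$:
\begin{enumerate}
\item[i.] $\bm X(\cdot)$ is integrable, and $\sup_t\|\bm X(t)\|_\ti$ and $\|\bm Y\|_\ti$ are $\mathcal O(1)$;
\item[ii.] $\tilde{\bm X}^\top\tilde{\bm X}/(NM)\to\bm Q_X$ and $\bm Y^\top\bm Y/(NL)\to\bm Q_Y$, with both limits positive definite;
\item[iii.] $M=o(N^{1/2}/\log^4N)$ and $L=o(N^{1/2})$.
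\end{enumerate}
\end{assumption}

\subsection{Asymptotic consistency}

Binning introduces the deterministic error
\[
B_N=\max_{m\in[M]}\sup_{t\in I_m}\|\tilde{\bm X}^{(m)}-\bm X(t)\|_\ti,
\]
which is controlled by smoothness. Let $\bm\Pi(t)$ be the orthogonal projector onto the column space of $\bm X(t)$.

\begin{assumption}[Bias assumptions]\label{ass:bias}
One of the following holds for all $s,t$, with $K,K_1,K_2$ allowed to depend on $N$:
\begin{enumerate}
\item[i.] $\|\bm X(t)-\bm X(s)\|_\ti\leq K|t-s|$;
\item[ii.] for a given $q\in\{2,\infty\}$,
\[
\|\bm\Pi(t)-\bm\Pi(s)\|_q\leq K_1|t-s|,\qquad
\|\bm\Pi(t)\{\bm X(t)-\bm X(s)\}\|_\ti\leq K_2|t-s|.
\]
\end{enumerate}
\end{assumption}

CCS state the second option with $q=2$. They also require $K,K_1,K_2=o(M)$, which the bounds below do not need.

\begin{theorem}[Two-to-infinity norm bound]\label{thm:main}
Under Assumption~\ref{ass:var}, there are sequences of invertible $d\times d$ matrices $\bm W_X,\bm W_Y$ such that, eventually almost surely,
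\begin{align}
\max_{m\in[M]}\sup_{t\in I_m}\|\hat{\bm X}^{(m)}\bm W_X-\bm X(t)\|_\ti&\leq CM\sqrt{\frac{\log N}{NL}}+B_N,\label{eq:X}\\
\|\hat{\bm Y}\bm W_Y-\bm Y\|_\ti&\leq C\sqrt{\frac{M\log N}{N}}.\label{eq:Y}
\end{align}
Moreover:
\begin{enumerate}
\item[(a)] $B_N\leq K/M$ under Assumption~\ref{ass:bias}.i;
\item[(b)] $B_N\leq C(K_1+K_2)/M$ under Assumption~\ref{ass:bias}.ii with $q=\infty$;
\item[(c)] $B_N\leq C(N^{1/2}K_1+K_2)/M$ under Assumption~\ref{ass:bias}.ii with $q=2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thm1}. As in CCS, the aligning matrices depend on the data and the true positions, but not on $m$ or $t$. Bounds \eqref{eq:X} and \eqref{eq:Y} are theirs with $\log^{3/2}N$ reduced to $\log^{1/2}N$, and (a) is their first bias bound.

Their second bias bound asserts the rate in (b) under the hypothesis in (c). We do not prove that assertion, because it is false: Section~\ref{sec:ex1} shows that even consistency can fail, and that the factor $N^{1/2}$ in (c) is sharp. The printed rate is recovered either by taking $q=\infty$, or by keeping $q=2$ and measuring the root mean square error over nodes (see Appendix~\ref{app:thm1}).

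\subsection{Central limit theorem}

The same alignments give Gaussian limits. Choose a row $a\in[NM]$ of $\tilde{\bm X}$ and a row $b\in[NL]$ of $\bm Y$, possibly depending on $N$, and set
\[
\bm C_a=\frac1{NL}\sum_{j=1}^{NL}(\tilde X_a^\top Y_j)Y_jY_j^\top,\qquad
\bm D_b=\frac1{NM}\sum_{j=1}^{NM}(\tilde X_j^\top Y_b)\tilde X_j\tilde X_j^\top.
\]

\begin{assumption}[Non-degeneracy]\label{ass:clt}
The smallest eigenvalues of $\bm C_a$ and $\bm D_b$ are bounded away from zero for large $N$.
\end{assumption}

\begin{theorem}[Studentised asymptotic normality]\label{thm:clt}
Under Assumptions~\ref{ass:var} and~\ref{ass:clt}, each of
\begin{gather*}
(NL/M)^{1/2}(\bm Q_Y^{-1}\bm C_a\bm Q_Y^{-1})^{-1/2}(\hat{\bm X}\bm W_X-\tilde{\bm X})_a,\\
N^{1/2}(\bm Q_X^{-1}\bm D_b\bm Q_X^{-1})^{-1/2}(\hat{\bm Y}\bm W_Y-\bm Y)_b
\end{gather*}
converges in distribution to $\mathcal N(0,\bm I_d)$.
\end{theorem}

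The proof is in Appendix~\ref{app:thm2}. This corrects Theorem~2 of CCS in three ways. Both scalings are divided by $M^{1/2}$, because the variance of a histogram entry is $M$ times its mean. The matrices $\bm Q_X$ and $\bm Q_Y$ are exchanged. Finally, Assumption~\ref{ass:clt} replaces a condition that gives only invertibility for each $N$. Section~\ref{sec:ex2} gives examples for the first and last points.

\section{Counterexamples}\label{sec:examples}

Throughout this section, $d=L=1$ and every entry of $\bm Y$ equals one.

\subsection{Subspace smoothness in the spectral norm}\label{sec:ex1}

Let $M=\lceil N^{1/5}\rceil$. Put $X_i(t)=2+\sin(2\pi i^{1/2}t)$ if $i$ is a power of $4$, and $X_i(t)=2$ otherwise. Only $\mathcal O(\log N)$ nodes move, so Assumption~\ref{ass:var} holds with $Q_X=4$. Summing a geometric series gives
\[
\sum_{i=1}^N|X_i(t)-X_i(s)|\leq4\pi N^{1/2}|t-s|.
\]
The norm $\|\bm\Pi(t)-\bm\Pi(s)\|_2$ is the sine of the angle between $\bm X(t)$ and $\bm X(s)$, so it is at most $\|\bm X(t)-\bm X(s)\|_2/\|\bm X(t)\|_2$. Also $\|\bm X(t)\|_2\geq N^{1/2}$, and the entries of $\bm\Pi(t)$ lie in $[0,9/N]$. Hence Assumption~\ref{ass:bias}.ii holds with $q=2$, $K_1=4\pi$ and $K_2=36\pi$.

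Theorem~1 of CCS would now imply that the left side of \eqref{eq:X} tends to zero. But some moving node has $i>N/4$, and for large $N$ its trajectory takes both values $1$ and $3$ in every bin. Every estimator that is constant on bins therefore has error at least $1$. The original argument fails in its final proposition, where the two-to-infinity norm is treated as submultiplicative.

For sharpness of (c), take instead $X_1(t)=2+t$ and $X_i(t)=2$ for $i>1$. The same calculation permits $K_1=N^{-1/2}$ and $K_2=9/N$. Every estimator that is constant on bins has error at least $1/(2M)$. This has the order of (c), and it dominates the stochastic term in \eqref{eq:X}.

\subsection{Scaling and degeneracy in the normal limit}\label{sec:ex2}

Let $X_i\equiv1$ for all $i$, with $M=\lceil N^{1/5}\rceil$. The ratio $\hat X_1/\hat X_2$ does not depend on the alignment. Expansion \eqref{eq:linear} below, whose leading terms are independent for distinct rows, gives $(N/M)^{1/2}(\hat X_1/\hat X_2-1)\to\mathcal N(0,2)$ in distribution. The original scaling would make this quantity $o_\PP(1)$.

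Next let $M=1$, $X_1\equiv N^{-3}$ and $X_i\equiv1$ for $i>1$. All intensities are positive, and $\bm C_1=N^{-3}$ is invertible. With probability tending to one, node $1$ sends no events. Then $\hat X_1=0$ and the studentised error equals $-1/N$, so invertibility alone does not give a standard normal limit.

\section{Conclusion and discussion}

Uniform consistency of DUASE for the MIPP-DPG follows from entrywise concentration of two Gram matrices. The method relies on $M$ being smaller than $N^{1/2}$, so that two rows of counts typically share many non-zero columns. This is the regime assumed by CCS, and we make no claim about finer bins. Nor do we claim that \eqref{eq:X} and \eqref{eq:Y} are optimal: their stochastic terms exceed the single-row fluctuations in Theorem~\ref{thm:clt} by a factor $(M\log N)^{1/2}$.

\appendix

\section{Prerequisites for Theorems \ref{thm:main} and \ref{thm:clt}}

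\paragraph{Weyl's inequality.} The $k$-th largest eigenvalues of symmetric matrices $\bm S$ and $\bm S'$ differ by at most $\|\bm S-\bm S'\|_2$ \citep[Section~4.3]{hj}.

\paragraph{Bernstein's inequality.} Let $S$ be a sum of independent variables with values in $[0,B]$, whose second moments sum to at most $v$. For $x>0$, we have $|S-\E S|\leq\sqrt{2vx}+Bx$ with probability at least $1-2e^{-x}$ \citep[Section~2.8]{blm}.

\paragraph{Lyapunov's theorem.} A sequence of sums of independent centred vectors in $\mathbb R^d$, each sum having covariance $\bm I_d$, converges in distribution to $\mathcal N(0,\bm I_d)$ if the total of the fourth moments of the summands' norms tends to zero. This is used only for Theorem~\ref{thm:clt}.

\section{Key propositions}\label{app:key}

To treat both embeddings together, let $(\bm A,\bm U,\bm F,\bm G,n,p)$ be either
\begin{equation}\label{eq:choices}
(\hat{\bm\Lambda},\hat{\bm U},\tilde{\bm X},\bm Y,NM,NL)\qquad\text{or}\qquad(\hat{\bm\Lambda}^\top,\hat{\bm V},\bm Y,\tilde{\bm X},NL,NM).
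\end{equation}
In both cases, $\bm A/M$ is an $n\times p$ matrix of independent Poisson variables, $\bm A\bm A^\top\bm U=\bm U\bm\Sigma^2$, and the estimate of $\bm F$ is $\bm U\bm\Sigma^{1/2}$. Put
\[
\bm P=\E\bm A=\bm F\bm G^\top,\qquad\bm\Delta=\bm A\bm A^\top-\bm P\bm P^\top.
\]
By Assumptions~\ref{ass:var}.i and~\ref{ass:var}.ii, the rows of $\bm F$ and $\bm G$, the entries of $\bm P$, and $\kappa(\bm F)$ are bounded. Assumptions~\ref{ass:var}.ii and~\ref{ass:var}.iii give
\begin{equation}\label{eq:sizes}
\sigma_d(\bm P)^2\geq\sigma_d(\bm F)^2\sigma_d(\bm G)^2\geq np/C,\qquad N\leq n,p\leq N^{3/2},\qquad M\leq N^{1/2}/\log^4N.
\end{equation}

The first proposition is deterministic, and reduces the problem to the row sums of $\bm\Delta$.

\begin{proposition}[Row-wise perturbation]\label{prop:det}
If $\varepsilon:=\|\bm\Delta\|_\infty/\sigma_d(\bm P)^2\leq1/3$, then $\bm\Sigma$ and $\bm H:=\bm G^\top\bm G\bm F^\top\bm U\bm\Sigma^{-2}$ are invertible, and
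\[
\|\bm U\bm H^{-1}-\bm F\|_\ti\leq9\,\varepsilon\,\kappa(\bm F)\|\bm F\|_\ti.
\]
\end{proposition}

The second bounds the entries of $\bm\Delta$. Both are proved in Appendix~\ref{app:proofs}.

\begin{proposition}[Gram matrix entries]\label{prop:gram}
Under Assumption~\ref{ass:var}, with probability $1-\mathcal O(N^{-2})$,
\[
\max_{i\neq k}|\Delta_{ik}|\leq CM\sqrt{p\log N},\qquad\max_i|\Delta_{ii}|\leq CMp.
\]
\end{proposition}

\section{Proof of Theorem \ref{thm:main}}\label{app:thm1}

By Proposition~\ref{prop:gram} and \eqref{eq:sizes}, which gives $n\geq\sqrt p$, we have eventually almost surely
\[
\varepsilon\leq C\,\frac{nM\sqrt{p\log N}+Mp}{np}\leq CM\sqrt{\frac{\log N}{p}}\longrightarrow0.
\]
Set $\bm W=\bm\Sigma^{-1/2}\bm H^{-1}$ when $\varepsilon\leq1/3$, and $\bm W=\bm I_d$ otherwise. Proposition~\ref{prop:det} yields
\begin{equation}\label{eq:both}
\|\bm U\bm\Sigma^{1/2}\bm W-\bm F\|_\ti\leq CM\sqrt{\frac{\log N}{p}}.
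\end{equation}
The first choice in \eqref{eq:choices} has $p=NL$, and gives \eqref{eq:X} by the triangle inequality. The second has $p=NM$, and gives \eqref{eq:Y}.

Averaging $\bm X(s)-\bm X(t)$ over $s\in I_m$ proves (a). For (b) and (c), write
\begin{equation}\label{eq:bias}
\bm X(t)-\bm X(s)=\bm\Pi(t)\{\bm X(t)-\bm X(s)\}+\{\bm\Pi(t)-\bm\Pi(s)\}\bm X(s).
\end{equation}
If $q=\infty$, the last term has two-to-infinity norm at most $CK_1|t-s|$, by \eqref{eq:norm}. If $q=2$, that norm is at most $K_1|t-s|\,\|\bm X(s)\|_2\leq CN^{1/2}K_1|t-s|$. So (a) applies with $K=CK_1+K_2$ or $K=CN^{1/2}K_1+K_2$, respectively. \qed

\paragraph{Remark.} When $q=2$, the last term of \eqref{eq:bias} is at most $CK_1|t-s|$ in the smaller norm $N^{-1/2}\|\cdot\|_F$. Hence \eqref{eq:X} holds in that norm with $C(K_1+K_2)/M$ in place of $B_N$.

\section{Proof of Theorem \ref{thm:clt}}\label{app:thm2}

Take either choice in \eqref{eq:choices}, and let $\bm Q_F,\bm Q_G$ be the corresponding limits in Assumption~\ref{ass:var}.ii. On the event $\varepsilon\leq1/3$, whose probability tends to one, put $\bm R=\bm U\bm H^{-1}-\bm F$. Multiplying the identity \eqref{eq:identity} below by $\bm H^{-1}$ gives
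\begin{equation}\label{eq:fixed}
\bm R=\bm\Delta\bm F\bm T+\bm\Delta\bm R\bm T,\qquad
\bm T:=\bm H\bm\Sigma^{-2}\bm H^{-1}=\{\bm G^\top\bm G\,\bm F^\top(\bm F+\bm R)\}^{-1}.
\end{equation}
By \eqref{eq:both}, $\bm F^\top\bm R/n\to0$, so $np\,\bm T\to\bm Q_F^{-1}\bm Q_G^{-1}$ almost surely.

We first expand $\bm\Delta\bm F$. The entries of $\bm E=\bm A-\bm P$ are independent and centred, with $\E E_{ij}^2=MP_{ij}$ and $\E E_{ij}^4\leq CM^3$. We have $\bm\Delta\bm F=\bm E\bm G\bm F^\top\bm F+\bm\Gamma$, where
\[
\Gamma_i=\sum_{k,j}P_{ij}E_{kj}F_k+\sum_{k\neq i}\sum_jE_{ij}E_{kj}F_k+\sum_jE_{ij}^2F_i.
\]
Within each of the first two sums, the terms are centred and uncorrelated. Thus, uniformly in $i$, and using \eqref{eq:sizes},
\begin{equation}\label{eq:moments}
\begin{aligned}
\E\|\Gamma_i\|_2^2&\leq C(Mnp+M^2np+M^2p^2+M^3p)=o(n^2Mp),\\
\E\|(\bm E\bm G\bm F^\top\bm F)_i\|_2^2&\leq Cn^2Mp.
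\end{aligned}
\end{equation}

Next we bound $\bm\Delta\bm R\bm T$. Since $\|\bm\Delta\|_2\|\bm T\|_2\to0$, \eqref{eq:fixed} gives $\|\bm R\|_F\leq2\|\bm\Delta\bm F\|_F\|\bm T\|_2$ eventually, and this is $\mathcal O_\PP(\sqrt{nM/p})$ by \eqref{eq:moments}. Proposition~\ref{prop:gram} gives $\|\bm\Delta\|_\ti\leq CM(\sqrt{np\log N}+p)$. Therefore
\[
\|(\bm\Delta\bm R\bm T)_i\|_2\leq\|\bm\Delta\|_\ti\|\bm R\|_F\|\bm T\|_2
=\sqrt{\frac Mp}\;\mathcal O_\PP\!\left(M\sqrt{\frac{\log N}p}+\frac M{\sqrt n}\right)=o_\PP\!\left(\sqrt{\frac Mp}\right).
\]
Substituting in \eqref{eq:fixed}, and using \eqref{eq:moments} and $p\,\bm F^\top\bm F\bm T\to\bm Q_G^{-1}$, we obtain for any deterministic sequence of rows $i$
\begin{equation}\label{eq:linear}
\sqrt{p/M}\,R_i=\bm Q_G^{-1}\xi_i+o_\PP(1),\qquad\xi_i=\frac1{\sqrt{Mp}}\sum_{j=1}^pE_{ij}G_j.
\end{equation}

The covariance of $\xi_i$ is $p^{-1}\sum_jP_{ij}G_jG_j^\top$. This is $\bm C_a$ for the first choice with $i=a$, and $\bm D_b$ for the second with $i=b$. The fourth moments of the summands of $\xi_i$ total at most $CpM^3/(Mp)^2=CM/p\to0$. Assumption~\ref{ass:clt} keeps the studentising matrices bounded, so the theorems of Lyapunov and Slutsky apply. Finally, $p/M$ equals $NL/M$ or $N$, respectively. \qed

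\section{Proofs of key propositions}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:det}}

As $\|\bm\Delta\|_2\leq\|\bm\Delta\|_\infty$, Weyl's inequality gives $\sigma_d(\bm A)^2\geq\frac23\sigma_d(\bm P)^2$. Hence $\bm\Sigma$ is invertible, and $r:=\|\bm\Delta\|_\infty\|\bm\Sigma^{-2}\|_2\leq3\varepsilon/2\leq1/2$. The equation $(\bm P\bm P^\top+\bm\Delta)\bm U=\bm U\bm\Sigma^2$ reads
\begin{equation}\label{eq:identity}
\bm U-\bm F\bm H=\bm\Delta\bm U\bm\Sigma^{-2}.
\end{equation}
In the spectral norm, the right side is at most $1/2$. Since $\bm U$ has orthonormal columns, $1/2\leq\|\bm F\bm Hv\|_2\leq3/2$ for every unit vector $v$. So $\bm H$ is invertible and $\kappa(\bm H)\leq3\kappa(\bm F)$.

In the two-to-infinity norm, the right side of \eqref{eq:identity} is at most $r\|\bm U\|_\ti$, by \eqref{eq:norm}. As $r\leq1/2$, it follows that $\|\bm U\|_\ti\leq2\|\bm F\|_\ti\|\bm H\|_2$. Therefore
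\[
\|\bm U\bm H^{-1}-\bm F\|_\ti\leq r\|\bm U\|_\ti\|\bm H^{-1}\|_2\leq2r\,\kappa(\bm H)\|\bm F\|_\ti\leq9\,\varepsilon\,\kappa(\bm F)\|\bm F\|_\ti.\qed
\]

\subsection{Proof of Proposition \ref{prop:gram}}

The count $Z_{ij}=A_{ij}/M$ is Poisson with mean $\mu_{ij}=P_{ij}/M\leq C/M$, so $\E Z_{ij}^2\leq\E Z_{ij}^4\leq C/M$. Let $h=\lceil\log N\rceil$ and $Z'_{ij}=Z_{ij}\mathbb I\{Z_{ij}\leq h\}$. Then
\begin{equation}\label{eq:trunc}
\PP(Z_{ij}\neq Z'_{ij})\leq\E(Z_{ij}-Z'_{ij})=\sum_{s\geq0}\frac{e^{-\mu_{ij}}\mu_{ij}^{h+1+s}}{(h+s)!}\leq\frac{\mu_{ij}^{h+1}}{h!}\leq N^{-5},
\end{equation}
because $(h+s)!\geq h!\,s!$ and $h!\geq(h/e)^h$. As $np\leq N^3$, truncation changes no count with probability at least $1-N^{-2}$. On this event,
\[
\frac{\Delta_{ik}}{M^2}=S_{ik}-\sum_{j=1}^p\mu_{ij}\mu_{kj},\qquad S_{ik}:=\sum_{j=1}^pZ'_{ij}Z'_{kj}.
\]
Each $S_{ik}$ is a sum of independent variables in $[0,h^2]$. Apply Bernstein's inequality with $x=5\log N$ to all $n^2\leq N^3$ of these sums. The total failure probability is at most $2N^{-2}$, and \eqref{eq:sizes} gives $h^2x\leq\sqrt p/M$.

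If $i\neq k$, the two factors in each summand are independent, so we may take $v=Cp/M^2$. Thus $|S_{ik}-\E S_{ik}|\leq C\sqrt{p\log N}/M$. By \eqref{eq:trunc}, $\E S_{ik}$ differs from $\sum_j\mu_{ij}\mu_{kj}$ by at most $CpN^{-5}\leq\sqrt p/M$. This proves the first bound.

If $i=k$, both $\E S_{ii}$ and $\sum_j\mu_{ij}^2$ are at most $Cp/M$, and we may take $v=Cp/M$. The deviation $\sqrt{2vx}+h^2x$ is then also at most $Cp/M$. This proves the second bound. \qed

\end{document}
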